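\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lim}{Lim}

\begin{document}

\title{\bf An Exact Solvability Criterion for the Sylvester Equations of Quasi-Contractive Cascade Systems}
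\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A plant is decoupled from its actuator dynamics by a bounded solution of the Sylvester equation $A_1S-SA_2=B_1C_2$. We study this equation when $A_1$ and $A_2$ generate quasi-contractive semigroups on separable Hilbert spaces and all four coefficients may be unbounded. We prove that it is uniquely solvable for every admissible pair $(B_1,C_2)$, with interconnection spaces of finite or infinite dimension, if and only if weighted pseudospectra of $A_1$ and $A_2$ can be separated by a contour whose arc length is a Carleson measure. The solution is then given by Rosenblum's integral over that contour. If one of the semigroups is a group or is analytic, the condition reduces to a pointwise resolvent inequality, which is already necessary for scalar interconnections. An example with two normal generators shows that this inequality is not sufficient in general. Under the criterion, the Sylvester design of compensators for stable actuators extends to cascades in which neither generator is bounded. Applications to wave, heat and transport dynamics are given.
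\end{abstract}

\section{Introduction}

When a control reaches a plant through a device with its own dynamics, the two form a cascade. The classical instance is an input delay, which is removed by the reduction of Artstein \cite{Art}. Partial differential equation (PDE) backstepping extended this compensation to transport and diffusion actuators \cite{KS,Krs}. Feng, Wu and Guo \cite{FWG} and Natarajan \cite{Nat} explained such designs by one operator equation. They consider the system
\begin{equation}\label{cascade}
\left\{\begin{array}{l}
\dot x_1(t)=A_1x_1(t)+B_1C_2x_2(t),\\[1mm]
\dot x_2(t)=A_2x_2(t)+B_2u(t),
\end{array}\right.
\end{equation}
where $x_1$ is the state of the plant and $x_2$ is that of the actuator. If a bounded operator $S$ satisfies
\begin{equation}\label{syl}
A_1S-SA_2=B_1C_2,
\end{equation}
then $x_1+Sx_2$ obeys an equation in which $x_2$ does not appear, and the feedback can be designed on the plant space.

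The method thus depends on solving \eqref{syl}. This is done in \cite{FWG} when the spectra are disjoint and one of $A_1,A_2$ is bounded, and in \cite{Nat} for a finite-dimensional plant. The case of two unbounded generators is left open in \cite[Remark 5.1]{FWG}, where the Sylvester equation is named as an obstacle. Later work has treated particular pairs. Feng \cite{Feng} takes a pure delay and a reversible plant. Davron, Lissy and Marx \cite{DLM} allow unbounded $B_1$ and $C_2$, with a skew-adjoint plant and an exponentially stable actuator. Lhachemi, Prieur and Tr\'elat \cite{LPT1,LPT2} analyse one-dimensional heat-heat and wave-heat cascades by Riesz bases.

Equation \eqref{syl} also has a long history in operator theory. For bounded coefficients, Rosenblum \cite{Ros} solved it by a contour integral under the condition $\sigma(A_1)\cap\sigma(A_2)=\emptyset$. For unbounded generators, sufficient conditions were given by Ph\'ong \cite{Pho}, Arendt, R\"abiger and Sourour \cite{ARS} and Lan \cite{Lan}, and disjoint spectra are no longer enough \cite{ARS}. The role of resolvent norms was seen by Herbst \cite{Her} for tensor sums of generators and by Varah \cite{Var} for matrices. The semigroup results mostly concern the situation in which $A_1$ and $-A_2$ are generators. In a cascade both spectra extend to the left, where they can interlace at every scale. To our knowledge, no necessary and sufficient condition has been available in this setting.

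This paper gives such a condition for all quasi-contractive semigroups, that is, for all systems with an energy inequality $\dot E\le cE$. We use the pseudospectra on which $\|(s-A_j)^{-1}\|$ is large compared with the reciprocal of the distance from $s$ to a fixed vertical line. Theorem \ref{main} states that \eqref{syl} is uniquely solvable for all admissible $B_1$ and $C_2$ exactly when these two sets can be separated by a Carleson contour. No normality, compactness or basis property is assumed. The interconnection space may be infinite-dimensional, as it is for boundary couplings of multi-dimensional PDEs. The harder half of the theorem is the necessity of the contour. If there is no contour, the two pseudospectra alternate in arbitrarily many layers, and solving \eqref{syl} across these layers would bound the triangular truncation of the Hilbert matrix.

Several tools come from function theory. Carleson contours originate in the corona theorem \cite{Car}, and Benamara and Nikolski \cite{BN} combined them with resolvent bounds for contractions. Jacob and Partington \cite{JP} applied the functional model to admissibility. The two-sided Bezout equation in Lemma \ref{bezout} is of the kind used by Teodorescu \cite{Teo} for complements of invariant subspaces. Scalar corona and embedding theorems are known to fail in infinite dimensions \cite{Tre,NTV}, and the idea of testing an operator-valued estimate against triangular truncation is taken from Mei's work on paraproducts \cite{Mei}. Those papers construct particular counterexamples. Here the obstruction has to be found inside every pair of generators that violates the criterion.

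Section \ref{S2} formulates the separation conditions, and Section \ref{S3} collects the facts needed about the functional model. Section \ref{S4} proves the criterion. Section \ref{S5} derives the compensator. Sections \ref{S6} and \ref{S7} contain the applications and the counterexample, and Section \ref{S8} concludes. Two lemmas of real analysis are deferred to the Appendix.

All Hilbert spaces in the statements are complex and separable. We write $R_j(s)=(s-A_j)^{-1}$ and put $\|R_j(s)\|=\infty$ on $\sigma(A_j)$. The extension of $A_j$ to an operator from $X_j$ into $[D(A_j^*)]'$ is $\tilde A_j$. For a vector $v$, the functional $\langle\cdot,v\rangle$ is $v^*$. The letter $c$ denotes absolute constants, which may change from line to line.

\section{Separation of pseudospectra}\label{S2}

For bounded coefficients with disjoint spectra, the solution of \eqref{syl} is
\begin{equation}\label{ros}
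S=\frac1{2\pi i}\int_\Gamma R_1(s)B_1C_2R_2(s)\,ds,
\end{equation}
where $\Gamma$ surrounds $\sigma(A_1)$ and leaves $\sigma(A_2)$ outside \cite{Ros}. In the unbounded case $\Gamma$ may have infinite length. Convergence then depends on the size of the resolvents along $\Gamma$ and on how much of $\Gamma$ lies in each part of the plane. We now make these two requirements precise.

\begin{assumption}\label{A}
For $j=1,2$, the operator $A_j$ generates a $C_0$-semigroup on a Hilbert space $X_j\neq\{0\}$. There is $\omega_0\in\R$ such that, possibly after passing to equivalent Hilbert norms, $\|e^{A_jt}\|\le e^{\omega_0t}$ for $t\ge0$.
\end{assumption}

The assumption covers all groups, all generators defined by closed sectorial forms, all generators with a Riesz basis of eigenvectors, and bounded perturbations of maximal dissipative operators. We use the norms of Assumption \ref{A} and set
\[
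\omega=\omega_0+2,\qquad d(s)=\omega-\Re s .
\]
An \emph{interconnection through} a Hilbert space $U$ is a pair $B_1\in\cL(U,[D(A_1^*)]')$, $C_2\in\cL(D(A_2),U)$ of admissible operators \cite[Chapter 4]{TW}. Admissibility of $C_2$ means that
\[
\|C_2\|_{\rm ad}^2=\sup_{x\in D(A_2),\,\|x\|\le1}\int_0^\infty e^{-2\omega t}\|C_2e^{A_2t}x\|^2dt<\infty .
\]
The number $\|B_1\|_{\rm ad}$ is defined in the same way from $B_1^*$ and $A_1^*$.

\begin{definition}
An operator $S\in\cL(X_2,X_1)$ is a \emph{solution} of \eqref{syl} if
\begin{equation}\label{weak}
\langle Sx,A_1^*y\rangle-\langle SA_2x,y\rangle=\langle C_2x,B_1^*y\rangle,\qquad x\in D(A_2),\ y\in D(A_1^*).
\end{equation}
The pair $(A_1,A_2)$ is \emph{$U$-decouplable} if there is exactly one solution for each interconnection through $U$. It is \emph{decouplable} if it is $U$-decouplable for every $U$.
\end{definition}

This notion of solution agrees with the one in \cite{FWG}. For $0<\eps<1$, define the weighted pseudospectra
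\[
\Sigma_\eps(A_j)=\{s\in\C\mid d(s)>0,\ d(s)\|R_j(s)\|\ge1/\eps\}.
\]
Since $\|R_j(s)\|\le1$ when $d(s)\le1$, these closed sets lie in $\{d>1\}$. They decrease to $\sigma(A_j)$ as $\eps\to0$.

A positive measure $\mu$ on $\{d>0\}$ is a \emph{Carleson measure} with constant $\kappa$ if
\[
\mu\{s\mid d(s)\le h,\ |\Im s-b|\le h\}\le\kappa h,\qquad h>0,\ b\in\R .
\]
An open set is \emph{polygonal} if, near each point of $\C$, it agrees with the interior of a finite union of closed polygons.

\begin{definition}
We consider two conditions on $(A_1,A_2)$.
\begin{itemize}
\item[(P)] $\Sigma_\eps(A_1)\cap\Sigma_\eps(A_2)=\emptyset$ for some $\eps$. Equivalently,
\[
\sup_{d(s)>0}d(s)\min\{\|R_1(s)\|,\|R_2(s)\|\}<\infty .
\]
\item[(C)] For some $\eps$ there is a polygonal open set $O$, with $\overline O\subset\{d>0\}$, such that
\[
\Sigma_\eps(A_1)\subset O,\qquad\Sigma_\eps(A_2)\cap\overline O=\emptyset,
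\]
and arc length on $\Gamma=\partial O$ is a Carleson measure.
\end{itemize}
\end{definition}

Clearly (C) implies (P). We orient $\Gamma$ as the boundary of $O$.

\section{Preliminaries on contraction semigroups}\label{S3}

Subtracting the same constant from $A_1$ and $A_2$ changes neither \eqref{syl} nor admissibility. In this section, in the proofs of Section \ref{S4} and in the Appendix, we therefore take
\[
\omega=0,\qquad\|e^{A_jt}\|\le e^{-2t}.
\]
Introduce the Cayley transforms
\[
T_j=(A_j+1)(A_j-1)^{-1},\quad\hat B=\sqrt2(1-\tilde A_1)^{-1}B_1,\quad\hat C=\sqrt2C_2(A_2-1)^{-1},\quad\lambda=\frac{s+1}{s-1}.
\]
The half-plane $\{d>0\}$ corresponds to $|\lambda|<1$. Every pair of bounded operators $\hat B,\hat C$ arises from exactly one pair $B_1\in\cL(U,[D(A_1^*)]')$, $C_2\in\cL(D(A_2),U)$. Multiplying \eqref{syl} by the resolvents at $1$ shows that it is equivalent to
\begin{equation}\label{dsyl}
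T_1S-ST_2=\hat B\hat C.
\end{equation}
Moreover,
\begin{equation}\label{cay}
C_2R_2(s)=\frac{\sqrt2}{s-1}\,\hat C(T_2-\lambda)^{-1}.
\end{equation}
By \eqref{cay} and the Paley--Wiener theorem, $\|C_2\|_{\rm ad}$ is the norm of $x\mapsto(\hat CT_2^nx)_{n\ge0}\in\ell^2(U)$. Dually, $\|B_1\|_{\rm ad}$ is the norm of $(u_n)\mapsto\sum_nT_1^n\hat Bu_n$ on $\ell^2(U)$.

We use the following classical results. Here $z$ is the variable on the unit circle, and $P_+$, $P_-=I-P_+$ are the Riesz projections.

\medskip
\noindent\emph{The functional model} \cite[Chapters III and VI]{SNF}. Since $e^{A_jt}$ and its adjoint tend strongly to zero, so do the powers of the contractions $T_j$ and $T_j^*$. Hence we may identify
\[
X_j=H^2(E_j)\ominus\Theta_jH^2(E_j),\qquad T_jx=P_j(zx),
\]
where $E_j$ is a Hilbert space, $P_j$ is the projection onto $X_j$, and the characteristic function $\Theta_j\in H^\infty(\cL(E_j))$ is unitary almost everywhere on the circle. The operator $\Theta_j(\lambda)$ is invertible exactly when $T_j-\lambda$ is, and then
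\begin{equation}\label{char}
\|\Theta_j(\lambda)^{-1}\|=\|(I-\bar\lambda T_j)(T_j-\lambda)^{-1}\|=\|I+2d(s)R_j(s)\|.
\end{equation}

\noindent\emph{Commutant lifting} \cite[Section II.2]{SNF}. A bounded operator $Y:H^2(E_2)\to X_1$ with $Y(zf)=T_1Yf$ has the form $Yf=P_1(Vf)$, where $V\in H^\infty(\cL(E_2,E_1))$ and $\|V\|_\infty=\|Y\|$.

\medskip
\noindent\emph{The Nehari--Page theorem} \cite[Section 2.2]{Pel}. A bounded operator $\mathcal H:H^2(E_2)\to P_-L^2(U)$ with $\mathcal H(zf)=P_-(z\mathcal Hf)$ has the form $\mathcal Hf=P_-(\Xi f)$, where $\|\Xi\|_\infty=\|\mathcal H\|$.

\medskip
\noindent\emph{Carleson embedding} \cite[Section II.3]{Gar}. If $\mu$ is a Carleson measure with constant $\kappa$ on a half-plane, then $\int\|h\|^2d\mu\le c\kappa\|h\|_{H^2}^2$. Summing over coordinates gives the same bound for Hilbert space valued $h$.

\medskip
Put $\vartheta_j=\|\Theta_j^{-1}\|^{-1}$, with value zero where $\Theta_j$ is not invertible. We regard $\Theta_j$ and $\vartheta_j$ as functions of $\lambda$ or of $s$, as convenient. We have
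\begin{equation}\label{minmod}
\vartheta_j(\lambda)=\min\Big\{\inf_{\|v\|=1}\|\Theta_j(\lambda)v\|,\ \inf_{\|v\|=1}\|\Theta_j(\lambda)^*v\|\Big\},
\end{equation}
and the two infima are equal when $\vartheta_j(\lambda)>0$. In particular $\vartheta_j$ is continuous. By \eqref{char},
\begin{equation}\label{incl}
\Sigma_\eps(A_j)\subset\{\vartheta_j\le\eps\}\subset\Sigma_{3\eps}(A_j),\qquad0<\eps<1/3.
\end{equation}

Admissibility controls $C_2R_2(s)x$ to the right of the spectrum. The first lemma extends this control to the whole complement of the pseudospectrum.

\begin{lemma}\label{embed}
Let $(B_1,C_2)$ be an interconnection and let $\mu$ be a Carleson measure with constant $\kappa$. If $\mu(\Sigma_\eps(A_2))=0$, then
\[
\int\|C_2R_2(s)x\|^2d\mu(s)\le c\kappa\eps^{-2}\|C_2\|_{\rm ad}^2\|x\|^2,\qquad x\in X_2.
\]
If $\mu(\Sigma_\eps(A_1))=0$, the corresponding bound holds for $B_1^*R_1(s)^*y$, $y\in X_1$.
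\end{lemma}

\begin{proof}
Apply the Nehari--Page theorem to $\mathcal Hf=\sum_{n\ge0}z^{-n-1}\hat CT_2^nP_2f$. It gives $\Xi$ with $\|\Xi\|_\infty=\|C_2\|_{\rm ad}$ and
\[
\hat CP_2f=\frac1{2\pi i}\oint\Xi f\,dz,\qquad f\in H^2(E_2).
\]
Since $\mathcal H$ vanishes on $\Theta_2H^2(E_2)$, the function $G=\Xi\Theta_2$ belongs to $H^\infty$.

Let $d(s)>0$ and $s\notin\Sigma_\eps(A_2)$, so that $\|\Theta_2(\lambda)^{-1}\|\le3/\eps$. Put $v=\Theta_2(\lambda)^{-1}x(\lambda)$. Then $f=(x-\Theta_2v)/(z-\lambda)$ belongs to $H^2(E_2)$ and $(T_2-\lambda)P_2f=x$. Hence
\[
\hat C(T_2-\lambda)^{-1}x=\frac1{2\pi i}\oint\frac{\Xi x-Gv}{z-\lambda}\,dz=(P_+\Xi x)(\lambda)-G(\lambda)v .
\]
By \eqref{cay},
\[
\|C_2R_2(s)x\|\le\frac{\sqrt2}{|s-1|}\Big(\|(P_+\Xi x)(\lambda)\|+\frac3\eps\|C_2\|_{\rm ad}\|x(\lambda)\|\Big).
\]
Up to a constant factor, $h\mapsto h(\lambda)/(s-1)$ is an isometry from $H^2$ of the disc onto $H^2$ of the half-plane. Carleson embedding now gives the first assertion. The second is the first applied to $A_1^*$, $B_1^*$ and the reflection of $\mu$ in the real axis.
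\end{proof}

The second lemma turns solutions of \eqref{syl} into solutions of the equation
\begin{equation}\label{bez}
F=\Theta_1V_1+V_2\Theta_2,\qquad V_1,V_2\in H^\infty(\cL(E_2,E_1)).
\end{equation}

\begin{lemma}\label{bezout}
The following assertions hold.

(i). If \eqref{syl} has a solution for every interconnection through $E_2$, there is $K$ such that every $F\in H^\infty(\cL(E_2,E_1))$ has a representation \eqref{bez} with $\|V_j\|_\infty\le K\|F\|_\infty$.

(ii). If $(A_1,A_2)$ is $\C$-decouplable, there is $K$ such that every product $F=HG$ of $H\in H^\infty(\cL(\C,E_1))$ and $G\in H^\infty(\cL(E_2,\C))$ has a representation \eqref{bez} with $\|V_j\|_\infty\le K\|H\|_\infty\|G\|_\infty$. Moreover, in every representation of $F=0$ one has $V_2\in\Theta_1H^\infty$.
\end{lemma}

\begin{proof}
For $H\in H^\infty(\cL(U,E_1))$ and $G\in H^\infty(\cL(E_2,U))$, define
\[
\hat Bu=P_1(Hu),\qquad\hat Cx=\frac1{2\pi i}\oint G\Theta_2^*x\,dz .
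\]
Then $\sum_nT_1^n\hat Bu_n=P_1(H\sum_nz^nu_n)$, and $\hat CT_2^nx$ is the Fourier coefficient of $G\Theta_2^*x$ of index $-n-1$. So these operators come from an interconnection through $U$. Let $S$ solve \eqref{dsyl} and put
\[
Yf=SP_2f+P_1\big(HP_+(G\Theta_2^*f)\big),\qquad f\in H^2(E_2).
\]
Since $P_+(zG\Theta_2^*f)=zP_+(G\Theta_2^*f)+\hat CP_2f$, we obtain
\[
Y(zf)=(ST_2+\hat B\hat C)P_2f+T_1P_1\big(HP_+(G\Theta_2^*f)\big)=T_1Yf .
\]
Commutant lifting gives $Yf=P_1(V_2f)$ with $\|V_2\|_\infty\le\|S\|+\|H\|_\infty\|G\|_\infty$. Taking $f=\Theta_2h$ yields $P_1((HG-V_2\Theta_2)h)=0$ for all $h\in H^2(E_2)$. Thus $V_1=\Theta_1^*(HG-V_2\Theta_2)$ belongs to $H^\infty$, and \eqref{bez} holds for $F=HG$.

For (i), take $G=I$ and apply the open mapping theorem. In (ii) the map $(H,G)\mapsto S$ is bilinear and, by uniqueness, has closed graph in each variable. It is therefore bounded, which gives $K$. Finally, suppose that $\Theta_1V_1+V_2\Theta_2=0$. Then $f\mapsto P_1(V_2f)$ vanishes on $\Theta_2H^2(E_2)$, and its restriction $S_0$ to $X_2$ satisfies $T_1S_0=S_0T_2$. Uniqueness gives $S_0=0$, so $V_2\in\Theta_1H^\infty$.
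\end{proof}

\section{Sylvester equations}\label{S4}

Assumption \ref{A} is in force throughout this section. We begin with sufficiency.

\begin{lemma}\label{suff}
Under {\rm(P)}, equation \eqref{syl} has at most one solution. Under {\rm(C)}, it has a solution for every interconnection, given by the absolutely convergent integral
\begin{equation}\label{formula}
\langle Sx,y\rangle=\frac1{2\pi i}\int_\Gamma\langle C_2R_2(s)x,B_1^*R_1(s)^*y\rangle\,ds,\qquad x\in X_2,\ y\in X_1.
\end{equation}
If $\kappa$ is the Carleson constant of $\Gamma$, then
\begin{equation}\label{bound}
\|S\|\le c\kappa\eps^{-2}\|B_1\|_{\rm ad}\|C_2\|_{\rm ad}.
\end{equation}
\end{lemma}

\begin{proof}
The difference $S_0$ of two solutions satisfies $R_1(s)S_0=S_0R_2(s)$ on $\rho(A_1)\cap\rho(A_2)$. Under (P) the two sides combine to a bounded entire function, which tends to zero as $s\to+\infty$. By Liouville's theorem, $S_0=0$.

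Assume (C). Lemma \ref{embed} and the Cauchy--Schwarz inequality show that \eqref{formula} defines an operator satisfying \eqref{bound}. Let $x\in D(A_2)$ and $y\in D(A_1^*)$, and put
\[
f_1(s)=\langle C_2x,B_1^*R_1(s)^*y\rangle,\qquad f_2(s)=\langle C_2R_2(s)x,B_1^*y\rangle .
\]
Since $C_2R_2(s)x=C_2A_2^{-1}R_2(s)A_2x$, the function $f_2$ is analytic near $\overline O$ and bounded on $\overline O$. Likewise, $f_1$ is analytic near $\C\setminus O$ and bounded on that set. The identities $R_2(s)A_2x=sR_2(s)x-x$ and $R_1(s)^*A_1^*y=\bar sR_1(s)^*y-y$ give
\[
\langle Sx,A_1^*y\rangle-\langle SA_2x,y\rangle=\frac1{2\pi i}\int_\Gamma(f_1-f_2)\,ds=\lim_{n\to\infty}\frac1{2\pi i}\int_\Gamma\frac{n^2(f_1(s)-f_2(s))}{(s-n)^2}\,ds,
\]
where the limit follows by dominated convergence.

The length of $\Gamma\cap\{|s|\le r\}$ is $O(r)$, so the last integral splits into two convergent integrals. Apply Cauchy's theorem to the parts of $O$ and of $\C\setminus\overline O$ inside a large disc. The circular arcs contribute $O(1/r)$. The term containing $f_2$ is therefore zero, and the term containing $f_1$ equals
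\[
-n^2f_1'(n)=\langle C_2x,B_1^*n^2(n-A_1^*)^{-2}y\rangle .
\]
Since $n^2(n-A_1^*)^{-2}y\to y$ in $D(A_1^*)$, this proves \eqref{weak}.
\end{proof}

Necessity is proved in two stages. The first gives the pointwise condition.

\begin{lemma}\label{point}
Suppose either that $(A_1,A_2)$ is $\C$-decouplable, or that both resolvent sets are dense and \eqref{syl} has a solution for every interconnection. Then there is $\delta>0$ such that
\begin{equation}\label{corona}
\vartheta_1(\lambda)+\vartheta_2(\lambda)\ge2\delta,\qquad|\lambda|<1.
\end{equation}
By \eqref{incl}, the existence of such a $\delta$ is equivalent to {\rm(P)}.
\end{lemma}

\begin{proof}
Fix $\lambda$ and unit vectors $a\in E_1$, $e\in E_2$. Apply Lemma \ref{bezout} to the constant function $F=ae^*$ and evaluate $\langle F(\lambda)e,a\rangle$. This gives
\begin{equation}\label{one}
1\le K\big(\|\Theta_1(\lambda)^*a\|+\|\Theta_2(\lambda)e\|\big).
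\end{equation}
Thus $\vartheta_1+\vartheta_2\ge1/K$ wherever both $\Theta_j$ are invertible. If the resolvent sets are dense, continuity finishes the proof.

Now let $(A_1,A_2)$ be $\C$-decouplable. Put $b(z)=(z-\lambda)/(1-\bar\lambda z)$ and
\[
H=\frac{(\Theta_1-\Theta_1(\lambda))a}{b},\qquad G=\frac{e^*(\Theta_2-\Theta_2(\lambda))}{b},\qquad\eta=\|\Theta_1(\lambda)a\|+\|\Theta_2(\lambda)^*e\|.
\]
The functions $H$ and $G$ are analytic, with norm at most $2$, and
\[
F:=\Theta_1aG-He^*\Theta_2=\Theta_1(\lambda)aG-He^*\Theta_2(\lambda).
\]
By the second expression and Lemma \ref{bezout}(ii), $F$ has a representation \eqref{bez} with $\|V_2\|_\infty\le2K\eta$. The first expression is another representation, so $V_2+He^*=\Theta_1V$ for some $V\in H^\infty$. On the circle,
\[
bV-ae^*=b\Theta_1^*V_2-\Theta_1^*\Theta_1(\lambda)ae^* .
\]
The left side is analytic and has norm one at $\lambda$. Hence
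\begin{equation}\label{two}
1\le(2K+1)\big(\|\Theta_1(\lambda)a\|+\|\Theta_2(\lambda)^*e\|\big).
\end{equation}
If at least one of $\Theta_1(\lambda),\Theta_2(\lambda)$ is invertible, then \eqref{minmod}, \eqref{one} and \eqref{two} give $\vartheta_1(\lambda)+\vartheta_2(\lambda)\ge1/(2K+1)$. The continuous function $\vartheta_1+\vartheta_2$ therefore takes no value in $(0,1/(2K+1))$. It is positive where $0<d\le1$, and the disc is connected. This proves \eqref{corona}.
\end{proof}

The second stage produces the contour. We use the coordinate $\zeta=t+iy$, where $s=i\zeta$, so that $\{d>0\}$ becomes the upper half-plane and $y=d(s)$. To each dyadic interval $J\subset\R$ we attach the closed box $Q_J=\overline J\times[|J|/2,|J|]$.

\begin{lemma}\label{nec}
Suppose that \eqref{corona} holds and that every $F\in H^\infty(\cL(E_2,E_1))$ has a representation \eqref{bez} with $\|V_j\|_\infty\le K\|F\|_\infty$. Then {\rm(C)} holds.
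\end{lemma}

\begin{proof}
Suppose that (C) fails.

\emph{Step 1: Alternating layers.} For each large integer $\nu$, apply Lemma \ref{layers} with $\eps=2^{-\nu}$. It gives nested families $\cJ_0=\{I_0\},\cJ_1,\dots,\cJ_\nu$ of dyadic intervals. An affine change of $\zeta$ preserves the hypotheses and their constants, so we take $I_0=[0,1)$. All objects below depend on $\nu$, and $o(1)$ refers to $\nu\to\infty$.

For $n\ge1$ and $J\in\cJ_n$, choose a point of $Q_J$ at which $\vartheta_1=\eps$ if $n$ is odd, and $\vartheta_2=\eps$ if $n$ is even. Among the points chosen for $\cJ_n$, keep a maximal set $\Lambda_n$ with mutual hyperbolic distances at least $1$. Let $\zeta_J\in\Lambda_n$ be nearest to the point chosen for $J$. By \eqref{minmod} and \eqref{corona}, for each $\zeta\in\Lambda_n$ there is a unit vector $v_\zeta$ such that
\begin{equation}\label{vec}
\begin{array}{lll}
\|\Theta_1(\zeta)^*v_\zeta\|\le2\eps,&\vartheta_2(\zeta)\ge\delta,&n\text{ odd},\\[1mm]
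\|\Theta_2(\zeta)v_\zeta\|\le2\eps,&\vartheta_1(\zeta)\ge\delta,&n\text{ even}.
\end{array}
\end{equation}
Write $v_J=v_{\zeta_J}$. Let $p_J$ be the Poisson kernel at $\zeta_J$, and put
\[
w_J=|J|p_J,\qquad\Omega_n=\sum_{J\in\cJ_n}w_J,\qquad D_n=\bigcup_{J\in\cJ_n}J,\qquad\cE_nf=\sum_{J\in\cJ_n}1_J\int_\R p_Jf\,dt .
\]
An \emph{$n$-field} is a function $\sum_{J\in\cJ_n}w_Ju_J$ whose coefficients $u_J$ lie in the unit ball of a Hilbert space.

Lemma \ref{slow} provides the following facts. The operators $\cE_n$ on $L^q$ and the functions $\Omega_n$ in $L^q$ have norms bounded in terms of $q$ alone, for $1<q<\infty$. For all $m,n\ge1$,
\begin{equation}\label{tail}
\int\Omega_n=|D_n|=1-o(1),\qquad\int_{\R\setminus D_m}(\Omega_n+\Omega_n^2)=o(1).
\end{equation}
Let $1\le m<n$, let $\bu$ be an $m$-field, and let $\mathbf h=\sum w_Jh_J$ be an $n$-field. If $\Phi$ or $\Phi^*$ belongs to the unit ball of an operator-valued $H^\infty$ space, then
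\begin{gather}
\big\|\cE_n(\Phi\bu)-\textstyle\sum_{J\in\cJ_n}1_J\Phi(\zeta_J)\bu\big\|_{L^2}=o(1),\label{I}\\
\int\langle\Phi\mathbf h,\bu\rangle\,dt=\sum_{J\in\cJ_n}\int_J\langle\Phi(\zeta_J)h_J,\bu(t)\rangle\,dt+o(1).\label{II}
\end{gather}
These errors are uniform in $\Phi$, $\bu$ and $\mathbf h$.

Let $\Lim$ denote the limit in $\nu$ along a fixed free ultrafilter. Bounded sequences in a Hilbert space, with the form $\Lim\langle\cdot,\cdot\rangle$ and modulo null sequences, make up a Hilbert space, the ultrapower.

\emph{Step 2: Distant layers of equal parity have almost orthogonal vectors.} Consider the $n$-field $\Pi_n=\sum_{J\in\cJ_n}w_Jv_Jv_J^*$, with values in the Hilbert--Schmidt operators. We claim that, for fixed $n'$,
\begin{equation}\label{orth}
\Lim\langle\Pi_{n'},\Pi_n\rangle_{L^2}\longrightarrow0\qquad\text{as }n\to\infty,\ n\equiv n'\ ({\rm mod}\ 2).
\end{equation}
Let $n$ be even and $m$ odd, and let $\Phi$ be left multiplication by $\Theta_2$. If $n>m$, then $\|\cE_m(\Theta_2\Pi_n)\|_{L^1}=\int\langle\Theta_2\Pi_n,\bu\rangle$ for a suitable $m$-field $\bu$. This is $o(1)$ by \eqref{II} and \eqref{vec}. The $L^4$ norm of $\cE_m(\Theta_2\Pi_n)$ is bounded, so its $L^2$ norm is $o(1)$ as well. If $n<m$, then \eqref{I} shows that $\cE_m(\Theta_2\Pi_n)$ is $o(1)$-close in $L^2$ to $\sum_{J\in\cJ_m}1_J\Theta_2(\zeta_J)\Pi_n$. Each of these operators $\Theta_2(\zeta_J)$ is bounded below by $\delta$. Using \eqref{tail}, we obtain, for any fixed finitely supported scalars $a_n$ indexed by even $n$,
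\[
\delta\Big\|\sum_{n<m}a_n\Pi_n\Big\|_{L^2}\le\Big\|\cE_m\Big(\Theta_2\sum_na_n\Pi_n\Big)\Big\|_{L^2}+o(1)\le c\Big\|\sum_na_n\Pi_n\Big\|_{L^2}+o(1).
\]
In the ultrapower, the partial sum maps are therefore well defined and uniformly bounded on the closed span of the even $\Pi_n$. They converge strongly to the identity there. Each of them annihilates every weak cluster point of the bounded sequence $(\Pi_n)$, so this sequence tends weakly to zero. This is \eqref{orth} for even indices. For odd indices, use $\Theta_1^*$ and even $m$.

\emph{Step 3: Interpolation on each layer.} The set $\Lambda_n$ is separated. The measure with mass $\Im\zeta$ at each $\zeta\in\Lambda_n$ has an absolute Carleson constant, because the intervals of $\cJ_n$ are disjoint. By the interpolation theorems of Carleson and P.~Beurling \cite[Theorems VII.1.1 and VII.2.1]{Gar}, there are scalar functions $f_\zeta\in H^\infty$, $\zeta\in\Lambda_n$, with $f_\zeta(\zeta)=1$, $f_\zeta=0$ on $\Lambda_n\setminus\{\zeta\}$ and $\sum_\zeta|f_\zeta|\le c$. The functions
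\[
\phi_\zeta(\xi)=f_\zeta(\xi)\Big(\frac{\zeta-\bar\zeta}{\xi-\bar\zeta}\Big)^2
\]
have the same properties, and also $|\phi_{\zeta_J}|\le cw_J$ on $\R$. Put $\bv_n=\sum_{J\in\cJ_n}w_Jv_J$ and
\[
\begin{array}{lll}
g_n=\sum_{\zeta\in\Lambda_n}\phi_\zeta v_\zeta,&\beta_n=\bv_n^*g_n,&n\text{ odd},\\[1mm]
g_n=\sum_{\zeta\in\Lambda_n}\phi_\zeta v_\zeta^*,&\beta_n=g_n\bv_n,&n\text{ even}.
\end{array}
\]
Thus $g_n$ is an analytic column or row with $\|g_n\|_\infty\le c$. The scalar function $\beta_n$ satisfies $|\beta_n|\le c\Omega_n$, and the Poisson formula gives $\int\beta_n=|D_n|$. We claim that, for fixed $m$,
\begin{equation}\label{beta}
\Lim\int\beta_m\beta_n\longrightarrow1\qquad\text{as }n\to\infty,\ n\not\equiv m\ ({\rm mod}\ 2).
\end{equation}

Let $m$ be odd and $n>m$ even. Apply \eqref{II} with $\bu=\bv_m$, first to $\Phi=g_mg_n$, $\mathbf h=\bv_n$, and then to $\Phi=g_m$, $\mathbf h=\Omega_n$. The two sums on the right coincide, because $g_n(\zeta_J)v_J=1$. Hence
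\[
\int\beta_m\beta_n=\int\beta_m\Omega_n+o(1).
\]
For even $m$ and odd $n>m$, the same identity follows from $\Phi=(g_ng_m)^*$ and $\Phi=g_m^*$ by complex conjugation. Next, \eqref{II} with $\Phi=1$ and \eqref{tail} give $\int\Omega_{n'}\Omega_n=1+o(1)$ for $n'\ne n$. The functions $\Omega_n-1_{I_0}$ thus form a bounded orthogonal sequence in the ultrapower of $L^2(\R)$, and so tend weakly to zero. Consequently $\Lim\int\beta_m\Omega_n\to\Lim\int_{I_0}\beta_m=1$, which proves \eqref{beta}.

\emph{Step 4: A test function.} Fix an integer $k\ge2$ and $0<\gamma<1$. By \eqref{orth} and \eqref{beta}, we can choose successively
\[
m_1<n_1<m_2<n_2<\dots<m_k<n_k,\qquad m_i\text{ odd},\ n_j\text{ even},
\]
such that the following holds for infinitely many $\nu$. Any two distinct chosen indices $n,n'$ of equal parity satisfy $\langle\Pi_n,\Pi_{n'}\rangle<\gamma$, and $|\int\beta_{m_i}\beta_{n_j}-1|<\gamma$ for all $i,j$. Fix such a $\nu$, so large that $\eps$ and the error in \eqref{II} are less than $\gamma$.

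Define
\[
r(t)=\sum_{(n,n')}\ \sum_{J\in\cJ_n,\,J'\in\cJ_{n'}}w_J(t)w_{J'}(t)|\langle v_J,v_{J'}\rangle|,
\]
where the outer sum runs over ordered pairs of distinct chosen indices of equal parity. By the Cauchy--Schwarz inequality,
\begin{equation}\label{rsmall}
\|r\|_{L^1}\le\sum_{(n,n')}\Big(\int\Omega_n\Omega_{n'}\Big)^{1/2}\langle\Pi_n,\Pi_{n'}\rangle^{1/2}\le ck^2\gamma^{1/2}.
\end{equation}
Let $H$ be the operator with columns $g_{m_1},\dots,g_{m_k}$, and let $G$ be the operator with rows $g_{n_1},\dots,g_{n_k}$. On $\R$, the diagonal entries of $H^*H$ and $GG^*$ are at most $c$, and the moduli of their other entries add up to at most $cr$. Hence
\[
\|H(t)\|^2+\|G(t)\|^2\le c(1+r(t)).
\]
Since $\log(1+r)\le r^{1/2}$, there is $h\in H^2$ with $\Re h=\log(1+r)$ on $\R$ and $\|h\|_{L^2}^2\le2\|r\|_{L^1}$. The function $\psi=e^{-h}\in H^\infty$ satisfies $|\psi|=(1+r)^{-1}$ and $|1-\psi|\le|h|$ on $\R$.

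Let $M$ be the $k\times k$ matrix with $M_{ij}=1/(i-j)$ for $i\ne j$ and zero diagonal. Hilbert's inequality gives $\|M\|\le\pi$. Therefore
\[
F=\psi HMG\qquad\text{satisfies}\qquad\|F\|_\infty\le c,
\]
with $c$ independent of $k$. On $\R$ we have
\[
\langle F\bv_{n_j},\bv_{m_i}\rangle=\psi\sum_{i',j'}(\bv_{m_i}^*g_{m_{i'}})M_{i'j'}(g_{n_{j'}}\bv_{n_j}).
\]
The two factors in parentheses are bounded by $c\Omega_{m_i}$ and $c\Omega_{n_j}$. If $j'\ne j$, the second is also bounded by $cr$, and hence by $c(r\Omega_{n_j})^{1/2}$. The first has the analogous bound if $i'\ne i$. By the $L^q$ bounds on the $\Omega_n$, every term with $(i',j')\ne(i,j)$ has integral at most $c\|r\|_{L^1}^{1/2}$ in modulus. Replacing $\psi$ by $1$ in the remaining term causes an error of the same size. With \eqref{rsmall}, this gives
\begin{equation}\label{entries}
\int\langle F\bv_{n_j},\bv_{m_i}\rangle\,dt=M_{ij}+O(\gamma^{1/4}).
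\end{equation}
Here and below the constants in $O(\cdot)$ depend only on $k$ and $K$.

\emph{Step 5: Triangular truncation.} Write $F=\Theta_1V_1+V_2\Theta_2$ with $\|V_j\|_\infty\le cK$, and put
\[
N_{ij}=\int\langle V_2\Theta_2\bv_{n_j},\bv_{m_i}\rangle\,dt .
\]
If $i\le j$, then $m_i<n_j$. By \eqref{II} with $\Phi=V_2\Theta_2$ and by \eqref{vec}, we have $N_{ij}=O(\gamma)$. If $i>j$, then $n_j<m_i$. The same argument with $\Phi=(\Theta_1V_1)^*$ gives $\int\langle\Theta_1V_1\bv_{n_j},\bv_{m_i}\rangle=O(\gamma)$, so $N_{ij}=M_{ij}+O(\gamma^{1/4})$ by \eqref{entries}. On the other hand,
\[
\Big|\sum_{i,j}N_{ij}\Big|\le\|V_2\|_\infty\Big\|\sum_j\bv_{n_j}\Big\|_{L^2}\Big\|\sum_i\bv_{m_i}\Big\|_{L^2}\le cK(k+\|r\|_{L^1}).
\]
Letting $\gamma\to0$, we find
\[
k(\log k-1)\le\sum_{1\le j<i\le k}\frac1{i-j}\le cKk .
\]
This is false for large $k$. Hence (C) holds.
\end{proof}

We can now state the main result.

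\begin{theorem}\label{main}
Under Assumption \ref{A}, the pair $(A_1,A_2)$ is decouplable if and only if {\rm(C)} holds. In that case the solution of \eqref{syl} is given by \eqref{formula} and satisfies \eqref{bound}.

If both resolvent sets are dense, in particular if both resolvents are compact, then {\rm(C)} is also equivalent to the mere existence of a solution for every interconnection.
\end{theorem}

\begin{proof}
Sufficiency is Lemma \ref{suff}. Conversely, under either solvability hypothesis, Lemma \ref{point} gives \eqref{corona} and Lemma \ref{bezout}(i) gives the constant $K$. Lemma \ref{nec} then yields (C).
\end{proof}

For the most common PDE models the contour need not be constructed.

\begin{theorem}\label{classes}
Under Assumption \ref{A}, the following assertions hold.

(i). If $(A_1,A_2)$ is $\C$-decouplable, then {\rm(P)} holds.

(ii). If one of $A_1,A_2$ generates a group or an analytic semigroup, then decouplability, $\C$-decouplability, {\rm(C)} and {\rm(P)} are all equivalent.

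(iii). If one of $A_1,A_2$ has a Riesz basis of eigenvectors, then {\rm(P)} holds if and only if $(A_1,A_2)$ is $U$-decouplable for every finite-dimensional $U$.
\end{theorem}

\begin{proof}
Assertion (i) is contained in Lemma \ref{point}.

For (ii) it remains to show that (P) implies (C). Suppose that $A_j$ generates a group or an analytic semigroup. By the standard resolvent estimates, for small $\eps$ the set $\Sigma_{3\eps}(A_j)$ lies in a strip $\{1\le y\le b\}$ or in a sector $\{|t|\le by\}$, respectively. The boxes $Q_J$ meeting the strip have finitely many sizes. The number of boxes of each size meeting the sector is bounded. In both cases the corresponding intervals satisfy $\sum_{J\subset I}|J|\le b'|I|$ for some $b'$ and all dyadic $I$. Suppose that (P) holds and (C) fails. By \eqref{incl}, the layers of one parity in Lemma \ref{layers} then consist of such intervals. Their total length is at least $\lfloor\nu/2\rfloor|I_0|/2$, which is impossible for large $\nu$.

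For (iii), assume (P). Passing to adjoints exchanges the roles of the two systems, so we may suppose that $A_1\varphi_k=\lambda_k\varphi_k$ for a Riesz basis $(\varphi_k)$, with biorthogonal basis $(\psi_k)$. Let $\dim U<\infty$. The Carleson measure criterion for diagonal semigroups \cite[Section 5.3]{TW}, applied to each coordinate of $B_1^*$, shows that the measure with mass $\|B_1^*\psi_k\|^2$ at $\lambda_k$ is a Carleson measure. By (P) it vanishes on $\Sigma_\eps(A_2)$. Lemma \ref{embed} shows that
\[
Sx=\sum_k\langle C_2R_2(\lambda_k)x,B_1^*\psi_k\rangle\varphi_k
\]
defines a bounded operator. It satisfies \eqref{weak} for $y=\psi_k$, and these vectors span a core for $A_1^*$. Uniqueness follows from Lemma \ref{suff}, and the converse from (i).
\end{proof}

\section{Actuator dynamics compensation}\label{S5}

We return to the unshifted generators. Let the actuator be a well-posed linear system with generating triple $(A_2,B_2,C_2)$, transfer function $\mathbf G$, input $u$ and output $y_2$. Let the plant be $\dot x_1=A_1x_1+B_1y_2$, with $B_1$ admissible. This gives a precise meaning to \eqref{cascade}. The next theorem carries the design of \cite[Section 5]{FWG} over to two unbounded generators.

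A system is \emph{optimizable} if every initial state admits a control such that both control and state are square integrable on $[0,\infty)$. Following \cite{WC}, an operator $K_1$ \emph{stabilizes} a pair $(A_1,\B)$ if $(A_1,\B,K_1)$ is regular, the identity is an admissible feedback for it, and $A_1+\B K_{1\Lambda}$ generates an exponentially stable semigroup. Here $K_{1\Lambda}$ is the $\Lambda$-extension of $K_1$.

\begin{theorem}\label{comp}
Suppose that Assumption \ref{A} and {\rm(C)} hold, and let $S$ be given by \eqref{formula}. Then
\begin{equation}\label{Bred}
\B=B_1\mathbf G(s)+(s-\tilde A_1)S(s-\tilde A_2)^{-1}B_2,\qquad\Re s>\omega,
\end{equation}
is independent of $s$ and is admissible for $e^{A_1t}$. Along every trajectory of the cascade, $\xi=x_1+Sx_2$ is the mild solution of
\begin{equation}\label{red}
\dot\xi(t)=A_1\xi(t)+\B u(t).
\end{equation}
If in addition $e^{A_2t}$ is exponentially stable, then the following assertions hold.

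(i). The cascade is optimizable if and only if $(A_1,\B)$ is optimizable.

(ii). If $K_1$ stabilizes $(A_1,\B)$, the feedback $u=K_{1\Lambda}(x_1+Sx_2)$ defines an exponentially stable $C_0$-semigroup on $X_1\times X_2$.
\end{theorem}

\begin{proof}
Write $R_j(s)$ also for the resolvent of $\tilde A_j$. For an input value $v$, the vector $x=(R_2(s)-R_2(s'))B_2v$ lies in $D(A_2)$ and satisfies
\[
C_2x=(\mathbf G(s)-\mathbf G(s'))v,\qquad A_2x=(sR_2(s)-s'R_2(s'))B_2v .
\]
The values of \eqref{Bred} at $s$ and $s'$, applied to $v$, therefore differ by $B_1C_2x-\tilde A_1Sx+SA_2x=0$.

Equation \eqref{syl} gives $R_1B_1C_2R_2+SR_2=R_1S$. For a compactly supported square integrable input, Laplace transformation yields
\[
\hat\xi=R_1x_1(0)+R_1B_1\big(C_2R_2x_2(0)+\mathbf G\hat u\big)+SR_2\big(x_2(0)+B_2\hat u\big)=R_1\xi(0)+R_1\B\hat u .
\]
This proves \eqref{red}, and causality extends it to all locally square integrable inputs. Since $\xi(t)\in X_1$ for every input, $\B$ is admissible.

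If the actuator is exponentially stable, then $u\in L^2$ implies $x_2\in L^2$. For such $u$, we have $x_1\in L^2$ if and only if $\xi\in L^2$, which gives (i). In (ii), the feedback closes the loop in \eqref{red} alone. The resulting semigroup is exponentially stable, and $K_{1\Lambda}$ is an admissible observation operator for it. In the coordinates $(\xi,x_2)$, this system drives the stable actuator through the admissible operator $B_2$. A cascade of two exponentially stable semigroups with admissible connecting operators is an exponentially stable $C_0$-semigroup \cite[Lemma 3.3]{FWG}. The change of coordinates is bounded and invertible, so (ii) follows.
\end{proof}

The design therefore consists of checking (C), computing $S$ and $\B$ from \eqref{formula} and \eqref{Bred}, and stabilizing $(A_1,\B)$. The last step remains a separate requirement. By (i), its optimizability is necessary for the cascade to be optimizable.

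\section{PDEs with PDE dynamics}\label{S6}

Wave, beam and Schr\"odinger equations with bounded damping or anti-damping generate groups, and diffusion equations generate analytic semigroups. Theorem \ref{classes} therefore applies to them in any space dimension.

\begin{corollary}\label{pde}
Under Assumption \ref{A}, the following assertions hold.

(i). If one of $A_1,A_2$ generates a group and the other an analytic semigroup, then $(A_1,A_2)$ is decouplable if and only if $\sigma(A_1)\cap\sigma(A_2)=\emptyset$.

(ii). If $A_1$ is skew-adjoint, then $(A_1,A_2)$ is decouplable if and only if
\[
\sup_{s\in\sigma(A_1)}\|R_2(s)\|<\infty .
\]
\end{corollary}

\begin{proof}
By Theorem \ref{classes}(ii), we only have to identify (P). In (i), for small $\eps$, the closed set $\Sigma_\eps(A_1)\cap\Sigma_\eps(A_2)$ lies in both a vertical strip and a sector, so it is compact. These sets decrease to $\sigma(A_1)\cap\sigma(A_2)$. One of them is thus empty exactly when the spectra are disjoint.

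In (ii), necessity follows from $d=\omega$ on $\sigma(A_1)$. For sufficiency, note that $\|R_1(s)\|=1/\dist(s,\sigma(A_1))$, so $\Sigma_\eps(A_1)$ lies within distance $\eps\omega/(1-\eps)$ of $\sigma(A_1)$. By the Neumann series, $d(s)\|R_2(s)\|$ is bounded on this set, uniformly for small $\eps$. This gives (P).
\end{proof}

Assertion (i) shows that the spectral assumption of \cite{FWG} is the correct one for wave-heat and heat-wave cascades. Assertion (ii) includes a conservative plant with any exponentially stable quasi-contractive actuator, the configuration studied in \cite{DLM}. It also allows unstable actuators, and two conservative systems whose frequencies interlace with a uniform gap.

For two diffusions, disjoint spectra are not enough. Let $A_1$ and $A_2$ be Dirichlet Laplacians on bounded domains, with no common eigenvalue. By Weyl's law, the ratio of consecutive eigenvalues of $A_2$ tends to one. Hence $\dist(s,\sigma(A_2))=o(|s|)$ along $\sigma(A_1)$, and (P) fails. Solutions of \eqref{syl} are unique here, as testing on eigenvectors shows. By Theorem \ref{classes}(i), some scalar interconnection has no bounded solution.

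The same test explains the case of an input delay, where $A_2=-d/dx$ on $L^2(0,\tau)$ with zero boundary value at $0$. Its spectrum is empty, but $\|R_2(s)\|$ depends only on $\Re s$ and grows exponentially as $\Re s\to-\infty$. Condition (P) therefore holds when the plant generates a group, in agreement with \cite{Feng}. It fails whenever $\Re\sigma(A_1)$ is unbounded below.

\section{Arrays of transport equations}\label{S7}

We now show that (C) cannot be replaced by (P) in Theorem \ref{main}. Let $X_1=X_2=\ell^2(\mathbb N;L^2(\R/2\pi\mathbb Z))$ and define, on their maximal domains,
\[
(A_1w)_n=\partial_xw_n-4^nw_n,\qquad(A_2w)_n=\partial_xw_n-2\cdot4^nw_n,\qquad n\ge1 .
\]
Both operators are normal, dissipative and have compact resolvent.

\begin{theorem}
This pair satisfies {\rm(P)}, and \eqref{syl} is uniquely solvable for every finite-dimensional interconnection. Nevertheless, there is an interconnection for which \eqref{syl} has no solution.
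\end{theorem}

\begin{proof}
We may take $\omega=0$. The eigenvalues are $-4^n+ik$ and $-2\cdot4^n+ik$, $k\in\mathbb Z$. By normality, (P) holds with $\eps=1/4$, and Theorem \ref{classes}(iii) applies.

For any $\eps$, there is $n_0$ such that the lines $\Re s=-4^n$ and $\Re s=-2\cdot4^n$, $n\ge n_0$, lie in $\Sigma_\eps(A_1)$ and $\Sigma_\eps(A_2)$, respectively. A separating contour meets every horizontal segment joining two such lines. Its length in $\{0<d\le4^N,\ |\Im s|\le4^N\}$ is thus at least $(N-n_0)4^N$. So (C) fails, and the last assertion of Theorem \ref{main} gives an interconnection without a solution.
\end{proof}

\section{Conclusions}\label{S8}

For quasi-contractive plants and actuators on separable Hilbert spaces, the Sylvester equation is uniquely solvable for every admissible interconnection exactly when a Carleson contour separates the weighted pseudospectra. Rosenblum's formula and the compensator built on it then remain valid, although neither generator is bounded. If one subsystem is reversible or parabolic, one resolvent inequality decides the question.

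The criterion concerns all interconnections at once, so a particular one may still be solvable when (C) fails. For finite-dimensional interconnections, (P) is necessary and (C) is sufficient, and we have identified the exact condition only in the classes of Theorem \ref{classes}. Semigroups that are not quasi-contractive in any equivalent Hilbert norm are not covered.

\section{Appendix}

We use the coordinate $\zeta=t+iy$ and the boxes $Q_J$ of Section \ref{S4}. Dyadic intervals are half-open.

\begin{lemma}\label{layers}
Suppose that \eqref{corona} holds and {\rm(C)} fails. Let $0<\eps<\min\{\delta/2,1/3\}$ and let $\nu\ge1$ be an integer. Then there are finite families $\cJ_0=\{I_0\},\cJ_1,\dots,\cJ_\nu$, each consisting of disjoint dyadic intervals, with the following properties.

(a). For $n\ge1$, every $J\in\cJ_n$ lies in some $I\in\cJ_{n-1}$ with $|J|\le2^{-\nu}|I|$.

(b). The union of $\cJ_\nu$ has measure at least $(1-2^{-\nu})|I_0|$.

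(c). For $n\ge1$ and $J\in\cJ_n$, the box $Q_J$ meets $Z_1=\{\vartheta_1=\eps\}$ if $n$ is odd, and $Z_2=\{\vartheta_2=\eps\}$ if $n$ is even.
\end{lemma}

\begin{proof}
Say that $J$ has \emph{mark} $j$ if $Q_J$ meets $Z_j$, and call $J$ \emph{mixed} if it has both marks. Put $\chi(J)=1$ if there is a marked dyadic interval containing $J$ and the smallest one has mark $1$. Otherwise put $\chi(J)=0$. Call $J$ a \emph{switch} if it is mixed or if $\chi$ takes different values on $J$ and on its parent. A switch that is not mixed has mark $1$ when $\chi(J)=1$ and mark $2$ when $\chi(J)=0$. Consequently, both marks occur on any two consecutive switches containing a given point.

We first show that there is no constant $b$ such that
\begin{equation}\label{pack}
\sum_{J\subset I,\ J\text{ a switch}}|J|\le b|I|\qquad\text{for all dyadic }I.
\end{equation}
Cauchy's estimate $\|\Theta_1'(\zeta)\|\le1/y$ and \eqref{corona} give an integer $L$ such that no cell in the $L\times L$ subdivision of any box meets both $Z_1$ and $Z_2$. Let $W$ be the union of the boxes $Q_J$ with $J$ not mixed and $\chi(J)=1$, and of those closed cells of mixed boxes that meet $Z_1$. Then $Z_1$ lies in the interior of $W$, and $W\cap Z_2=\emptyset$.

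Write $\hat Q_J=\overline J\times(0,|J|]$. A boundary point of $W$ in the half-plane that is in no mixed box belongs to two boxes $Q_J,Q_{J'}$ with $\chi(J)\ne\chi(J')$. If $J,J'$ have a common dyadic ancestor, some switch $I$ contains exactly one of them, and the point lies on $\partial\hat Q_I$. Otherwise it lies on the line $t=0$. Thus $\partial W$ is covered by this line, the sets $\partial\hat Q_J$ for switches $J$, and the grids of the mixed boxes. Of these sets, only those belonging to switches $J\subset I$ enter the interior of $\hat Q_I$, and each such switch contributes length at most $cL|J|$. Hence \eqref{pack} would make arc length on $\partial W$ a Carleson measure.

Now put
\[
O=\Big(\big({\rm int}\,W\cup\{\vartheta_1\le\eps\}\big)\setminus\{\vartheta_2\le\eps\}\Big)\cap\{y>1/2\}.
\]
The two sublevel sets are closed, disjoint and contained in $\{y>1\}$. Each point of $\{\vartheta_1\le\eps\}$ has a neighbourhood inside $O$, and each point of $\{\vartheta_2\le\eps\}$ has a neighbourhood outside $O$. Near every other point, $O$ agrees with ${\rm int}\,W\cap\{y>1/2\}$. So $O$ is a polygonal open set and $\partial O\subset\partial W\cup\{y=1/2\}$. By \eqref{incl}, \eqref{pack} would imply (C). Therefore \eqref{pack} fails for every $b$.

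Put $q=\nu(\nu+1)$ and $\eta=2^{-\nu}$. There is a dyadic $I_0$ such that the points lying in at least $q$ switches $J\subsetneq I_0$ have measure at least $(1-\eta)|I_0|$. Otherwise, by iteration, the $(jq)$-th generation of switches strictly inside any $I$ would cover at most $(1-\eta)^j|I|$, and \eqref{pack} would hold with $b=1+q/\eta$.

Define $\cJ_n$ recursively as the family of maximal dyadic intervals satisfying (a) and (c). It is finite because marked intervals have length at least $1$. Let $t\in I\in\cJ_{n-1}$, and suppose that $t$ lies in at least $\nu+1$ switches strictly inside $I$. Counting from the largest, the $\nu$-th and the $(\nu+1)$-th have length at most $2^{-\nu}|I|$, and one of them has the mark required by (c). So an interval of $\cJ_n$ contains the $(\nu+1)$-th switch. Each layer thus uses at most $\nu+1$ of the switches containing $t$. This proves (b).
\end{proof}

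\begin{lemma}\label{slow}
With the notation of Step 1 in the proof of Lemma \ref{nec}, the norms of $\cE_n$ on $L^q$ and of $\Omega_n$ in $L^q$ are bounded in terms of $q$ alone, for $1<q<\infty$. Moreover, \eqref{tail}, \eqref{I} and \eqref{II} hold, with errors bounded by quantities that depend only on $\nu$ and tend to zero.
\end{lemma}

\begin{proof}
The point $\zeta_J$ is within hyperbolic distance $1$ of $Q_J$. Hence $|t-\zeta_J|$ is comparable to $|J|+\dist(t,J)$, and
\begin{equation}\label{pois}
p_J(t)\le\frac{c|J|}{|J|^2+|t-t'|^2},\qquad t'\in J .
\end{equation}
Thus $\|\cE_nf\|$ is at most $c$ times the Hardy--Littlewood maximal function of $\|f\|$. This bounds $\cE_n$ on $L^q$. The identity $\int\Omega_nf=\int_{D_n}\cE_nf$ then bounds $\Omega_n$ by duality. The first part of \eqref{tail} follows from (b).

Fix $0\le m<n$ and put $\tau=2^{-\nu/3}$. Consider the measure
\[
d\mu(t,t')=\sum_{J\in\cJ_n}1_J(t')p_J(t)\,dt\,dt' .
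\]
Its marginals are $\Omega_n(t)\,dt$ and $1_{D_n}(t')\,dt'$. For $t'\in D_n$, let $I\in\cJ_m$ contain $t'$. Call $(t,t')$ \emph{good} if
\[
\dist(t',\partial I)\ge\tau|I|\qquad\text{and}\qquad|t-t'|\le\tau^2|I| .
\]
By (a) and \eqref{pois}, the other pairs have measure at most $2\tau+c2^{-\nu}\tau^{-2}\le c\tau$.

For $m=0$, good pairs have $t\in I_0$, so $\int_{\R\setminus I_0}\Omega_n\le c\tau$. Together with (b), the $L^q$ bounds and H\"older's inequality, this gives the second part of \eqref{tail}.

For $m\ge1$, put $\Delta(t,t')=\sum_{J\in\cJ_m}|w_J(t)-w_J(t')|$. For a good pair and every $J\in\cJ_m$, we have $|J|+\dist(t',J)\ge\tau|I|$, and hence $|t-t'|\le c\tau|t'-\zeta_J|$. So $\Delta\le c\tau\Omega_m(t')$ on good pairs when $\nu$ is large. On all pairs $\Delta\le\Omega_m(t)+\Omega_m(t')$, which gives $\int\Delta^4d\mu\le c$. By the Cauchy--Schwarz inequality,
\[
\int\Delta^2d\mu\le c\tau^2+c\tau^{1/2}.
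\]
For $t'\in J\in\cJ_n$, the Poisson formula for $\Phi$ gives
\[
\cE_n(\Phi\bu)(t')-\Phi(\zeta_J)\bu(t')=\int p_J(t)\Phi(t)\big(\bu(t)-\bu(t')\big)\,dt .
\]
The norm of this vector is at most $\int p_J(t)\Delta(t,t')\,dt$, and Jensen's inequality yields \eqref{I}. Finally,
\[
\int\langle\Phi\mathbf h,\bu\rangle\,dt=\sum_{J\in\cJ_n}\int_J\langle h_J,\cE_n(\Phi^*\bu)\rangle\,dt',
\]
so \eqref{II} follows from \eqref{I} applied to $\Phi^*$.
\end{proof}

\end{document}
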